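# Optimal parameter-independent sampling for sketched finite elements with log-linear coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched finite element method of Lung, Wu, Kamilis and Polydorides draws $O(\beta^{-1}\varepsilon^{-2}\rho\log\rho)$ rows from a distribution fixed offline. Here $\rho$ is the reduced dimension, and $\beta^{-1}$ measures the mismatch with the leverage scores of the current coefficient. We determine how small this factor can be made when the elementwise values of the coefficient are log-linear in $m$ parameters and have contrast at most $K$. For fixed $m$ and $K\to\infty$, its optimal value, in the worst case over meshes, bases and modes, is
$$(1+o(1))\,\frac{(\tfrac14\log K)^{m/2}}{\Gamma(1+m/2)}.$$
This does not depend on $\rho$. The original distribution can lose a factor of order $K$ already for $m=1$. When the parameters and the modes range over the same convex set, we obtain an exact formula. We also prove that, for fixed $m$ and fixed accuracy, the worst-case size of the best sketch with parameter-independent weights has order $\rho(\log K)^{m/2}$. These lower bounds use rough modes and hold for every basis whose element leverage scores are small enough. Similar upper bounds hold for coefficients whose logarithm is smooth in space or in a parameter.

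## 1. Introduction

Many-query simulation with elliptic models depends on moving work offline. In the method of Lung, Wu, Kamilis and Polydorides [1], the Galerkin equations are projected onto $\rho$ basis vectors, and the reduced matrix is assembled from a random sample of rows. The ideal sampling probabilities are the leverage scores. These change with the coefficient and are as expensive as the assembly itself, so the scores of the Laplacian are used for every query. The price is a factor $\beta^{-1}$ in the sample size, which [1] argues heuristically should behave as a small constant. In this paper we ask for the best factor that any offline distribution can achieve.

Leverage score sampling was applied to Laplacian systems by Drineas and Mahoney [3] and to finite element matrices by Avron and Toledo [4], in both cases for a single matrix. Cohen et al. [5] describe the effect of reweighting one row. Polydorides et al. [2] add control variates to the method of [1], and leave $\beta$ uncontrolled. For coefficients of contrast $K$ the elementary bound is $\beta^{-1}\le K$. For log-linear families with $m$ parameters, such as truncated lognormal fields, a net argument gives a distribution with $\beta^{-1}=O_m((\log K)^m)$. We are not aware of a better bound that holds for all $\rho$.

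The optimal factor is a normalised total sensitivity in the sense of Langberg and Schulman [6]. For $\rho=1$ it is Shtarkov's sum from universal coding [7], where the exponent $m/2$ is familiar from Rissanen's formula [8]. The difficulty for larger $\rho$ is that the reduced matrices of different coefficients do not commute. Our main finding is that this costs nothing, even in the leading constant. With one parameter, for example, some offline distribution has $\beta^{-1}\le 2+\sqrt{\pi^{-1}\log K}$. At contrast $10^6$ this is below $4.1$, whatever the mesh and basis.

The upper bounds combine two known devices. One is the inequality between trace, rank and Frobenius norm, used for perturbed identity matrices in [9]. The other is a positive factorisation of $e^{y\cdot a}$, whose Gaussian case underlies positive random features [10]. The resulting coordinate $y+a$ recalls Minty's parametrisation of monotone sets [11], and our use of optimal transport was suggested by the volume-maximising property found in [12].

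Section 2 sets up the problem. Section 3 proves the basic inequality and the exact formula. Section 4 contains the sharp dependence on the contrast, the bounds for general sketches, and the trade-off obtained by storing several distributions. Section 5 treats smooth fields.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The closed unit ball is $\mathbb B$. A set $Z$ has volume $|Z|$ and polar $Z^\circ$, and sums of sets are Minkowski sums. The Laplace transform of a measure or density $w$ is $\Lambda_w(y)=\int e^{y\cdot a}\,dw(a)$. Constants $C$ are absolute unless they carry subscripts, and may change between occurrences.

## 2. Sketched finite element preliminaries

Consider $-\nabla\cdot p\nabla u=f$ with Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, discretised by $k$ linear elements. Let $D$ hold the gradients of the shape functions, let $Z_\Delta^2$ be the diagonal matrix of element volumes, and let $\Psi$ have $\rho$ orthonormal columns. The matrix $X=Z_\Delta D\Psi$ has full column rank and $N=kd$ rows $x_i^T$.

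A *field* is a vector $p\in(0,\infty)^N$ listing the coefficient on the element of each row. Its *contrast* is $\max_ip_i/\min_ip_i$. The reduced matrix and its leverage scores are
$$G(p)=\sum_ip_ix_ix_i^T,\qquad \ell_i(p)=p_i\,x_i^TG(p)^{-1}x_i,\qquad\sum_i\ell_i(p)=\rho .$$
The scores are unchanged if all $x_i$ are multiplied by the same invertible matrix. Since $G(p)\succeq\min_j(p_j/v_j)\,G(v)$, any two fields satisfy
$$\ell_i(p)\le\frac{p_i/v_i}{\min_jp_j/v_j}\,\ell_i(v).\tag{2.1}$$

Our upper bounds hold for every matrix $X$ of full column rank. Our lower bounds use fields that are constant on elements. They involve the *coherence*
$$\delta(X)=\max_{\text{elements }e}\ \sum_{i\in e}\ell_i(\mathbf 1).$$
For fixed $\rho$, the coherence tends to zero under mesh refinement whenever the rescaled basis functions converge in $H^1_0$ to linearly independent limits. An example is the Laplacian eigenbasis of [1] on the standard uniform triangulation of a cube.

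### 2.1. The oversampling factor

A *parameter-independent sketch* is a random vector $\omega\in[0,\infty)^N$ whose law does not depend on $p$. Its size is its number of non-zero entries, and it produces
$$\hat G(p)=\sum_i\omega_ip_ix_ix_i^T .$$
It is *$\varepsilon$-accurate* at $p$ if $(1-\varepsilon)G(p)\preceq\hat G(p)\preceq(1+\varepsilon)G(p)$.

The algorithm of [1] draws $c$ independent indices from a distribution $q$, and adds $1/(cq_i)$ to $\omega_i$ at each draw of $i$. Suppose that
$$q_i\ge\beta\,\ell_i(p)/\rho\quad\text{for all }i.\tag{2.2}$$
By [1, Theorem 4.1] and its proof, $c=15\rho\log(15\rho)\beta^{-1}\varepsilon^{-2}$ draws then give an $\varepsilon$-accurate sketch with probability at least $0.999$. On that event the reduced solution has relative error at most $\sqrt{\kappa(G(p))}\,\varepsilon/(1-\varepsilon)$, where $\kappa$ is the condition number.

For a family $\mathcal P$ of fields, put
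$$\Theta(X,\mathcal P)=\frac1\rho\sum_i\sup_{p\in\mathcal P}\ell_i(p).$$
If (2.2) holds on all of $\mathcal P$, then summing gives $\beta^{-1}\ge\Theta(X,\mathcal P)$. The choice $q_i\propto\sup_{p\in\mathcal P}\ell_i(p)$ attains equality. Thus $\Theta(X,\mathcal P)$ is exactly the best offline oversampling factor.

### 2.2. Log-linear families

Given *modes* $a_1,\dots,a_N\in\mathbb R^m$, define $p_y$ by $(p_y)_i=e^{y\cdot a_i}$. In a Karhunen–Loève expansion, $a_i$ lists the values of the $m$ retained functions on the element of row $i$. A fixed background coefficient can be absorbed into $X$. We study two worst-case quantities.

- For compact $\mathcal Y,\mathcal A\subset\mathbb R^m$, let $\Theta^*(\mathcal Y,\mathcal A)$ be the supremum of $\Theta(X,\{p_y:y\in\mathcal Y\})$ over all $N$, $\rho$, $X$ and $a_i\in\mathcal A$.
- Let $\Theta_m(K)$ be the same supremum when the modes in $\mathbb R^m$ are arbitrary and the family consists of all $p_y$ with contrast at most $K$.

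Translating the modes does not affect the scores. Neither does the change $(y,a)\mapsto(T^{-T}y,Ta)$ for an invertible matrix $T$.

Write $L=\log K$ and $\mathcal A=\operatorname{conv}\{a_i\}$. The contrast constraint reads $y\in L(\mathcal A-\mathcal A)^\circ$. After discarding redundant parameters, $\mathcal A$ has non-empty interior, and by John's theorem [14] we may assume
$$0\in\mathcal A,\qquad\mathbb B\subset\mathcal A-\mathcal A\subset\sqrt m\,\mathbb B.\tag{2.3}$$
A further rescaling gives $\|y\|,\|a_i\|\le r$ with $r^2=\sqrt m\,L$. Conversely, if $\|y\|,\|a_i\|\le r$, then the contrast is at most $e^{2r^2}$.

## 3. Leverage scores under reweighting

To bound $\Theta$ we must let every row choose its own field. The following inequality controls all these choices together.

**Lemma 3.1.** *Let $p^{(1)},\dots,p^{(N)}$ be fields and put $t_i=\ell_i(p^{(i)})$. Suppose that there are $\alpha_i,\alpha_i'>0$ and $y_i,a_i\in\mathbb R^m$ such that*
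$$p^{(i)}_j\ge\alpha_i\alpha'_j\,e^{y_i\cdot a_j}\quad\text{for all }i,j,\text{ with equality for }j=i.\tag{3.1}$$
*Let $\nu$ be a probability density on $\mathbb R^m$ with finite Laplace transform, and define the probability densities*
$$\pi_i(z)=\nu(z-y_i)\,e^{a_i\cdot(z-y_i)}/\Lambda_\nu(a_i).$$
*Then*
$$\int\Big(\sum_it_i\sqrt{\pi_i(z)}\Big)^2dz\le\rho\sum_it_i.\tag{3.2}$$

*Proof.* Put $u_i(z)=\alpha_i\nu(z-y_i)$ and $v_j(z)=\alpha_j'e^{a_j\cdot z}/\Lambda_\nu(a_j)$. Then
$$\int u_iv_j\,dz=\alpha_i\alpha'_je^{y_i\cdot a_j}\le p_j^{(i)},\qquad u_iv_i=p^{(i)}_i\pi_i .$$
The vectors $r_i=(p_i^{(i)})^{1/2}G(p^{(i)})^{-1}x_i$ satisfy
$$r_i^TG(p^{(i)})r_i=t_i,\qquad (p_i^{(i)})^{1/2}\,r_i^Tx_i=t_i .$$
Define the $N\times N$ matrix
$$F(z)_{ij}=\sqrt{u_i(z)}\;r_i^Tx_j\,\sqrt{v_j(z)} .$$
It has rank at most $\rho$, so $(\operatorname{tr}F(z))^2\le\rho\|F(z)\|_F^2$. Its trace is $\sum_it_i\sqrt{\pi_i(z)}$, and
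$$\int\|F(z)\|_F^2\,dz\le\sum_{i,j}p_j^{(i)}(r_i^Tx_j)^2=\sum_it_i .$$
Integrating the trace inequality proves (3.2). ∎

For Gaussian $\nu$ the left side of (3.2) is an energy. For compact $Z\subset\mathbb R^m$ define
$$\mathcal E(\mu)=\iint e^{-\|z-z'\|^2/2}\,d\mu(z)\,d\mu(z'),\qquad\operatorname{cap}(Z)=\Big(\min_\mu\mathcal E(\mu)\Big)^{-1},$$
where the minimum is over probability measures on $Z$. This capacity is the maximum diversity of [13] for the Gaussian kernel.

**Proposition 3.2.** *If (3.1) holds and all the points $z_i=\frac12(y_i+a_i)$ lie in $Z$, then $\sum_it_i\le\rho\operatorname{cap}(Z)$.*

*Proof.* Take $\nu$ standard Gaussian. Then $\pi_i$ is the density of $\mathcal N(y_i+a_i,I)$, and $\int\sqrt{\pi_i\pi_j}=e^{-\|z_i-z_j\|^2/2}$. The left side of (3.2) is therefore at least $(\sum_it_i)^2/\operatorname{cap}(Z)$. ∎

**Lemma 3.3.** *The capacity has the following properties.*

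1. *It is subadditive, and a ball of radius $r$ has capacity at most $e^{r^2}$.*
2. *For $t>0$ and $\theta_t=\pi^{-m/2}\int_{t\mathbb B}e^{-\|x\|^2}dx$,*
$$(2\pi)^{-m/2}|Z|\le\operatorname{cap}(Z)\le\theta_t^{-2}(2\pi)^{-m/2}|Z+t\mathbb B|.$$
3. *An interval of length $t$ has capacity at most $2+t/\sqrt{2\pi}$.*

*Proof.* (1) If $Z\subset\bigcup_jZ_j$, split $\mu$ into parts of masses $\mu_j$ supported on the $Z_j$. Then
$$\mathcal E(\mu)\ge\sum_j\frac{\mu_j^2}{\operatorname{cap}(Z_j)}\ge\frac1{\sum_j\operatorname{cap}(Z_j)}.$$
On a ball of radius $r$ the mean of $\|z-z'\|^2/2$ is at most $r^2$, so Jensen's inequality gives $\mathcal E(\mu)\ge e^{-r^2}$.

(2) The uniform measure gives the lower bound. For the upper bound, write $\mathcal E(\mu)=\int(\phi*\mu)^2$ with $\phi(x)=(2/\pi)^{m/4}e^{-\|x\|^2}$. The integral of $\phi*\mu$ over $Z+t\mathbb B$ is at least $\theta_t(2\pi)^{m/4}$. Now apply Cauchy–Schwarz.

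(3) On $[0,t]$ let $\lambda$ have density $1/\sqrt{2\pi}$ and an atom of mass $\frac12$ at each end. The standard Gaussian tail beyond $x\ge0$ is at most $\frac12e^{-x^2/2}$. Hence on $[0,t]$ the potential $\int e^{-(x-x')^2/2}d\lambda(x')$ lies between $1$ and $1+\frac12e^{-x^2/2}+\frac12e^{-(t-x)^2/2}$. At the two ends it is at most $\frac32$. It follows that $\mathcal E(\lambda)\le t/\sqrt{2\pi}+\frac12+\frac32$. The kernel is positive definite, so Cauchy–Schwarz gives $1\le\mathcal E(\mu)\mathcal E(\lambda)$ for every probability measure $\mu$ on $[0,t]$. ∎

We turn to lower bounds. For a probability measure $w$ on $\mathcal A$, the Shtarkov sum is
$$S(\mathcal Y,w)=\int\varphi(a)\,dw(a),\qquad\varphi(a)=\max_{y\in\mathcal Y}\frac{e^{y\cdot a}}{\Lambda_w(y)}.$$
Every basis of small coherence can reproduce this scalar quantity.

**Lemma 3.4.** *Fix compact sets $\mathcal Y,\mathcal A$, a probability measure $w$ on $\mathcal A$, an integer $\rho$ and $\eta\in(0,1)$. If $\delta(X)$ is small enough, there are modes $a_i\in\mathcal A$, constant on elements, such that*
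$$(1-\eta)\Lambda_w(y)G(\mathbf 1)\preceq G(p_y)\preceq(1+\eta)\Lambda_w(y)G(\mathbf 1)\quad\text{for all }y\in\mathcal Y,\tag{3.3}$$
*and $\Theta(X,\{p_y:y\in\mathcal Y\})\ge\frac{1-\eta}{1+\eta}S(\mathcal Y,w)$.*

*Proof.* Normalise $G(\mathbf 1)=I$ and put $E_e=\sum_{i\in e}x_ix_i^T$. Then $\sum_eE_e=I$ and $\sum_e\|E_e\|_F^2\le\rho\,\delta(X)$. Draw the mode $a_e$ of each element independently from $w$. For bounded measurable $g$,
$$\mathbb E\Big\|\sum_eg(a_e)E_e-\Big(\int g\,dw\Big)I\Big\|_F^2\le\rho\,\delta(X)\sup|g|^2 .$$
Apply this to $g=\varphi$, and to $g(a)=e^{y\cdot a}$ for $y$ in a finite net of $\mathcal Y$. As $\delta(X)\to0$, all these errors tend to zero in probability.

Moving from $y$ to $y'$ changes $G(p_y)$ and $\Lambda_w(y)$ by a factor of at most $\exp(\|y-y'\|\max_{\mathcal A}\|a\|)$. For a fine enough net, some outcome therefore satisfies both (3.3) and
$$\sum_e\varphi(a_e)\operatorname{tr}E_e\ge(1-\eta)\rho\,S(\mathcal Y,w).$$
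By (3.3), $\max_y\ell_i(p_y)\ge\varphi(a_i)\|x_i\|^2/(1+\eta)$. Summing over $i$ completes the proof. ∎

**Theorem 3.5.** *For all compact $\mathcal Y,\mathcal A\subset\mathbb R^m$,*
$$\Theta^*(\mathcal Y,\mathcal A)\le\operatorname{cap}\big(\tfrac12(\mathcal Y+\mathcal A)\big).$$
*If $\mathcal A$ is convex, then*
$$\Theta^*(\mathcal A,\mathcal A)=\operatorname{cap}(\mathcal A).$$
*For each fixed $\rho$, suitable modes approach this value along any sequence of meshes and bases with $\delta(X)\to0$.*

*Proof.* For the upper bound, let $y_i\in\mathcal Y$ maximise $\ell_i(p_y)$ and apply Proposition 3.2 with $p^{(i)}=p_{y_i}$.

If $\mathcal A$ is convex, then $\frac12(\mathcal A+\mathcal A)=\mathcal A$. Let $\mu$ minimise the energy on $\mathcal A$, and take $dw\propto e^{-\|a\|^2/2}d\mu$. Choosing $y=a$ in the definition of $\varphi$ and using Jensen's inequality gives
$$S(\mathcal A,w)\ge\int\frac{d\mu(a)}{\int e^{-\|a-a'\|^2/2}\,d\mu(a')}\ge\frac1{\mathcal E(\mu)}=\operatorname{cap}(\mathcal A).$$
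Lemma 3.4 gives the remaining claims. ∎

After a linear change of variables, the exact formula covers any two centred balls and any two centred axis-parallel boxes of positive size.

## 4. Complexity analysis

When $\mathcal Y$ and $\mathcal A$ have different shapes, we adapt $\nu$ to them by optimal transport. We use the following consequence of Brenier's theorem and Caffarelli's regularity theory [15, 16]. For non-empty bounded open convex sets $U,V\subset\mathbb R^m$, there is a convex $\psi\in C^2(U)$ such that $\nabla\psi:U\to V$ is a diffeomorphism and $\det\nabla^2\psi=|V|/|U|$.

Let $\psi^*$ be the Legendre transform of $\psi$. As $s\to\infty$, Laplace's method gives
$$I_s(v):=\int_Ue^{s(v\cdot u-\psi(u))}du=(1+o(1))\Big(\frac{2\pi}s\Big)^{m/2}\Big(\frac{|U|}{|V|}\Big)^{1/2}e^{s\psi^*(v)}.\tag{4.1}$$
This is uniform on compact subsets of $V$. Indeed, the maximisers then stay in a compact subset of $U$, where the Taylor expansion is uniform, and convexity controls the rest of the integral.

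**Theorem 4.1.** *Let $\mathcal Y,\mathcal A\subset\mathbb R^m$ be compact and convex with non-empty interiors. As $s\to\infty$,*
$$\Theta^*(s\mathcal Y,\mathcal A)=(1+o(1))\Big(\frac s{2\pi}\Big)^{m/2}\sqrt{|\mathcal Y|\,|\mathcal A|}.$$

*Proof.* For the upper bound, take $U=\operatorname{int}\mathcal Y$ and any bounded open convex $V\supset\mathcal A$. Let $y_i\in s\mathcal Y$ maximise $\ell_i(p_y)$. Apply Lemma 3.1 with $\nu(z)\propto e^{-s\psi(z/s)}$ on $sU$ and $\nu=0$ elsewhere. By (4.1), uniformly in $a_i\in\mathcal A$,
$$\Big(\int\sqrt{\pi_i}\Big)^2=\frac{s^mI_{s/2}(a_i)^2}{I_s(a_i)}=(1+o(1))(8\pi s)^{m/2}\Big(\frac{|\mathcal Y|}{|V|}\Big)^{1/2}.$$
Every $\pi_i$ is supported in $s\mathcal Y+s\mathcal Y=2s\mathcal Y$. Cauchy–Schwarz on this set, followed by (3.2), gives
$$\frac1\rho\sum_it_i\le\frac{(2s)^m|\mathcal Y|}{\min_i(\int\sqrt{\pi_i})^2}=(1+o(1))\Big(\frac s{2\pi}\Big)^{m/2}\sqrt{|\mathcal Y||V|}.$$
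The error term does not depend on $X$, $\rho$ or the modes. Now let $V$ decrease to $\mathcal A$.

For the lower bound, take instead $U=\operatorname{int}\mathcal A$ and $V=\operatorname{int}\mathcal Y$. Let $w$ have density proportional to $e^{-s\psi}$ on $U$. With $y=s\nabla\psi(a)$,
$$\frac{e^{y\cdot a}w(a)}{\Lambda_w(y)}=\frac{e^{s\psi^*(\nabla\psi(a))}}{I_s(\nabla\psi(a))}=(1+o(1))\Big(\frac s{2\pi}\Big)^{m/2}\Big(\frac{|\mathcal Y|}{|\mathcal A|}\Big)^{1/2},$$
uniformly on compact subsets of $U$. Integrating over such subsets gives the required lower bound for $S(s\mathcal Y,w)$. Lemma 3.4 transfers it to $\Theta^*$. ∎

We can now answer the question posed in the introduction.

**Theorem 4.2.** *For all $m\ge1$ and $K>1$, with $L=\log K$,*
$$\frac{(L/4)^{m/2}}{\Gamma(1+m/2)}\le\Theta_m(K)\le\big(C(1+L/m)\big)^{m/2}.\tag{4.2}$$
*For fixed $m$ and $K\to\infty$, the lower bound is asymptotically exact:*
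$$\Theta_m(K)=(1+o(1))\frac{(L/4)^{m/2}}{\Gamma(1+m/2)}.$$
*For one parameter, $\Theta_1(K)=\operatorname{cap}([0,\sqrt{2L}])\le2+\sqrt{L/\pi}$.*

*Proof.* Theorem 3.5 with $\mathcal A=\sqrt{L/2}\,\mathbb B$, together with Lemma 3.3(2), gives the lower bound. When $m=1$, every non-trivial family can be brought to this form by translation and scaling. The last assertion then follows from Lemma 3.3(3).

The right side of (4.2) increases with $m$, so for the upper bound we may assume that no parameter is redundant. Translate so that $0\in\mathcal A$, and put $\mathcal D=\mathcal A-\mathcal A$. Milman's M-ellipsoid theorem [14, Chapter 8] provides a linear change of variables after which $\mathcal D$ and $\mathcal D^\circ$ are each covered by $C^m$ unit balls.

Rescale so that the modes lie in $\sqrt L\,\mathcal D$ and the parameters in $\sqrt L\,\mathcal D^\circ$. Their midpoints are covered by $C^{2m}$ balls of radius $\sqrt L$. Each of these is covered by $(1+2\sqrt{L/m})^m$ balls of radius $\sqrt m$. Theorem 3.5 and Lemma 3.3(1) now give (4.2).

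For the asymptotic statement, take $L_n\to\infty$ and nearly extremal families with mode sets $\mathcal A_n$. By (4.2), families with redundant parameters are of lower order, so we may impose (2.3). By Blaschke's selection theorem we may also assume that $\mathcal A_n$ converges to a convex body $\mathcal A$. Put $\mathcal D=\mathcal A-\mathcal A$. For each $\eta>0$ and all large $n$,
$$\mathcal A_n\subset\mathcal A+\eta\mathbb B,\qquad(\mathcal A_n-\mathcal A_n)^\circ\subset(1+\eta)\mathcal D^\circ .$$
Applying Theorem 4.1 and letting $\eta\to0$, we obtain
$$\limsup_nL_n^{-m/2}\,\Theta_m(e^{L_n})\le(2\pi)^{-m/2}\sqrt{|\mathcal A||\mathcal D^\circ|}.$$
The Brunn–Minkowski inequality gives $|\mathcal A|\le2^{-m}|\mathcal D|$, and the Blaschke–Santaló inequality gives $|\mathcal D||\mathcal D^\circ|\le|\mathbb B|^2$ [14]. The right side is therefore at most $(4\pi)^{-m/2}|\mathbb B|=4^{-m/2}/\Gamma(1+m/2)$. ∎

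Changing only the offline distribution thus gives the guarantee of [1] with $15\rho\log(15\rho)\Theta_m(K)\varepsilon^{-2}$ draws. The Laplacian distribution can need exponentially more.

**Proposition 4.3.** *Let $K\ge10$, and let $\delta(X)$ be small enough in terms of $K$ and $\rho$. There is a one-parameter log-linear family of contrast at most $K$ with the following property. If $c$ draws from $q_i=\ell_i(\mathbf 1)/\rho$ are $\frac14$-accurate at each member with probability at least $\frac12$, then $c\ge K\rho/16$.*

*Proof.* Normalise $G(\mathbf 1)=I$. Apply Lemma 3.4 with $\mathcal A=\{0,1\}$, $w(\{1\})=1/K$, $\mathcal Y=[0,L]$ and $\eta=1/20$. Call the rows with $a_i=1$ marked. At $y=L$ we have $\Lambda_w(y)=2-1/K$, so $G(p_y)\succeq1.8I$. Taking traces in (3.3) shows that the marked rows have total probability at most $2/K$.

Each unmarked draw adds $\rho/c$ to the trace of $\hat G(p_y)$, so these draws add at most $\rho$ in total. Suppose that fewer than $\rho/4$ marked rows are drawn. Their orthogonal complement has dimension above $3\rho/4$, and the compression of $\hat G(p_y)$ to it has trace at most $\rho$. This rules out $\hat G(p_y)\succeq1.35I$, which accuracy requires. By Markov's inequality, the success probability is at most $8c/(K\rho)$. ∎

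Condition (2.2) is only sufficient for accuracy. One might hope to beat Theorem 4.2 by a better analysis, by dependent sampling, or by a deterministic quadrature rule. The next result shows that none of these changes the order of growth in $K$.

**Theorem 4.4.** *Let $K>1$ and $r=\sqrt{L/2}$, and let $\delta(X)$ be small enough in terms of $m$, $\rho$ and $K$. There are modes $a_i\in r\mathbb B\subset\mathbb R^m$, constant on elements, with the following property. Any parameter-independent sketch that is $\frac12$-accurate with probability at least $0.95$ at each $p_y$, $\|y\|\le r$, has expected size at least*
$$\rho\Big(\frac{\log K}{Cm}\Big)^{m/2}.$$

*Proof.* An accurate sketch has at least $\rho$ rows, so we may assume $r\ge6\sqrt m$. Let $w$ be the standard Gaussian measure $\gamma$ conditioned on $r\mathbb B$. Then $\Lambda_w(y)$ is proportional to $e^{\|y\|^2/2}\gamma(r\mathbb B-y)$. The last factor lies in $[\frac34,1]$ for $\|y\|\le r-2\sqrt m$. Apply Lemma 3.4 with $\eta=1/17$, and multiply the $x_i$ by a suitable multiple of $G(\mathbf 1)^{-1/2}$. For these $y$ we obtain
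$$\tfrac23I\preceq e^{-\|y\|^2/2}G(p_y)\preceq I.\tag{4.3}$$
If the sketch is accurate at such a $y$, then
$$\tfrac13I\preceq e^{-\|y\|^2/2}\hat G(p_y)\preceq\tfrac32I.\tag{4.4}$$

Fix $\|y\|\le r/2$, and let $\xi$ be a uniform unit vector independent of the sketch. With probability at least $0.85$ the sketch is accurate at all three of $y$ and $y\pm\xi$. Hence, with probability at least $0.7$ over the sketch, the set $\Xi$ of such $\xi$ has measure at least $\frac12$. Fix an outcome for which this holds, and define the probability vector
$$\lambda_i=\omega_ie^{y\cdot a_i}\|x_i\|^2/\operatorname{tr}\hat G(p_y).$$
For $\xi\in\Xi$, (4.4) gives
$$\sum_i\lambda_ie^{\pm\xi\cdot(a_i-y)}=e^{\mp\xi\cdot y}\,\frac{\operatorname{tr}\hat G(p_{y\pm\xi})}{\operatorname{tr}\hat G(p_y)}\le\tfrac92\sqrt e .$$
Adding the two inequalities and applying Jensen's inequality yields
$$\sum_i\lambda_i|\xi\cdot(a_i-y)|\le\log(9\sqrt e)<3.$$

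For any $v\ne0$, the event $|\xi\cdot v|\le\|v\|/(4\sqrt m)$ has probability at most $\frac14$. For $m\ge3$ this holds because the density of $\xi_1$ is at most $\sqrt{m/(2\pi)}$, and for $m\le2$ it is a direct computation. Thus $\int_\Xi|\xi\cdot v|\,d\xi\ge\|v\|/(16\sqrt m)$, and
$$\sum_i\lambda_i\|a_i-y\|\le48\sqrt m.$$
The rows in the window
$$W_y=\{i:\|a_i-y\|<100\sqrt m\}$$
therefore carry at least half of the trace of $\hat G(p_y)$. By (4.4), each $\lambda_i$ is at most $9/(2\rho)$. So the sketch uses at least $\rho/9$ rows of $W_y$.

Finally, let $y$ range over a maximal $200\sqrt m$-separated subset of $\frac r2\mathbb B$. This set has at least $(r/(400\sqrt m))^m$ points, and their windows are disjoint. Each window contributes at least $0.7\rho/9$ to the expected size. ∎

The error $\|\hat G^{-1}G-I\|$ monitored in [1] can be at most $\frac13$ only if the sketch is $\frac12$-accurate, so Theorem 4.4 applies to that criterion too. Its order is attained by one deterministic rule that serves all parameters at once.

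**Theorem 4.5.** *For every $X$, all modes in $\mathbb R^m$ and every $\varepsilon\in(0,1)$, there is a deterministic sketch of size at most $C_{m,\varepsilon}\,\rho\,(1+\log K)^{m/2}$ that is $\varepsilon$-accurate at every $p_y$ of contrast at most $K$.*

*Proof.* As in Section 2.2, assume $\|y\|,\|a_i\|\le r$ with $r^2=\sqrt m\,L$. Define fields $v_z$ by $(v_z)_i=e^{z\cdot a_i-\|a_i\|^2/2}$. They satisfy
$$(p_y)_i\,e^{-\|y+a_i-z\|^2/2}=e^{-\|z-y\|^2/2}(v_z)_i.\tag{4.5}$$
By Poisson summation and Gaussian decay, there are $h,t>0$, depending only on $m$ and $\varepsilon$, such that $\mathcal Z=h\mathbb Z^m\cap(2r+t)\mathbb B$ satisfies
$$\Big|\frac{h^m}{(2\pi)^{m/2}}\sum_{z\in\mathcal Z}e^{-\|x-z\|^2/2}-1\Big|\le\frac\varepsilon8\qquad\text{for }\|x\|\le2r.$$
Summing (4.5) shows that each $p_y$ is approximated entrywise, within a factor $1\pm\varepsilon/8$, by a non-negative combination of the $v_z$ with $z\in\mathcal Z$.

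We use the theorem of de Carli Silva, Harvey and Sato [17]. For positive semidefinite $n\times n$ matrices $B_i$ and $\eta\in(0,1)$, it provides non-negative weights $\omega_i$, of which $O(n/\eta^2)$ are non-zero, with
$$\sum_iB_i\preceq\sum_i\omega_iB_i\preceq(1+\eta)\sum_iB_i.$$
Apply it with $\eta=\varepsilon/8$ to the block diagonal matrices $B_i=\bigoplus_{z\in\mathcal Z}(v_z)_ix_ix_i^T$. The resulting sketch has size $O(\rho\,\#\mathcal Z/\varepsilon^2)$, and $\#\mathcal Z\le C_{m,\varepsilon}(1+r)^m$. It is $\varepsilon/8$-accurate at all non-negative combinations of the $v_z$, and hence $\varepsilon$-accurate at every $p_y$. ∎

The constant oversampling anticipated in [1] can be recovered on average by storing several distributions. Given a library of $J$ distributions, let $\beta(y)$ be the largest $\beta$ for which one of them satisfies (2.2) at $p_y$.

**Theorem 4.6.** *Let $r\ge1$, let $\|a_i\|\le r$, and let $y$ be uniform on $r\mathbb B\subset\mathbb R^m$. For every $X$ and $J\ge1$, there is a library of at most $J$ distributions with*
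$$\mathbb E\,\beta(y)^{-1}\le C_m(1+r^m/J).$$
*It can be built from the leverage scores of $C_mr^m$ fields. For the matrices and modes of Theorem 4.4, every library of $J$ distributions has $\mathbb E\,\beta(y)^{-1}\ge C_m^{-1}(1+r^m/J)$.*

*Proof.* By (2.1) and (4.5),
$$\ell_i(p_y)\le e^{\|y+a_i-z\|^2/2}\,\ell_i(v_z).$$
Divide $[-r,r]^m$ into $n^m$ equal cubes $Q$, where $n=\lfloor\min(J^{1/m},r)\rfloor$. Let $s_i(Q)$ be the sum of $\ell_i(v_z)$ over those $z\in\mathbb Z^m$ that lie in $Q+a_i+[-\frac12,\frac12]^m$. Then $\ell_i(p_y)\le e^{m/8}s_i(Q)$ for $y\in Q$. The distribution proportional to $s(Q)$ therefore gives
$$\beta(y)^{-1}\le e^{m/8}\rho^{-1}\sum_is_i(Q)\qquad\text{for }y\in Q.$$
Each pair $(i,z)$ is used by at most $2^m$ cubes, and at most $C_mr^m$ values of $z$ occur. Hence $\sum_Q\sum_is_i(Q)\le C_m\rho\,r^m$. Each cube has probability at most $C_mn^{-m}$, which proves the upper bound.

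For the lower bound, $\beta(y)\le1$ allows us to assume $r\ge6\sqrt m$. Apply the proof of Theorem 4.4 with all weights equal to one. For $\|y\|\le r/2$, the window $W_y$ carries at least half of the trace of $G(p_y)$. By (4.3), $\sum_{i\in W_y}\ell_i(p_y)\ge\rho/3$. Thus $\beta(y)\le3\sum_qq(W_y)$, where the sum is over the library. Since $\int q(W_y)\,dy\le C_m$ for every $q$, we get
$$\int_{\|y\|\le r/2}\beta(y)\,dy\le C_mJ.$$
Cauchy–Schwarz now gives $\mathbb E\,\beta(y)^{-1}\ge r^m/(C_mJ)$. ∎

Here $\log K=2r^2$. So a library of order $(\log K)^{m/2}$ is necessary and sufficient, in the worst case, for a mean factor depending only on $m$.

## 5. Smooth parameter fields

Lemma 3.1 needs only a log-linear minorant, so it applies beyond log-linear families. For $H,M>0$, call a function $g$ on a compact set $Z\subset\mathbb R^m$ *$(H,M)$-regular* if for each $\zeta\in Z$ there is a vector $h$ with $\|h\|\le M$ and
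$$g(\zeta')\ge g(\zeta)+h\cdot(\zeta'-\zeta)-\tfrac H2\|\zeta'-\zeta\|^2\qquad\text{for all }\zeta'\in Z.$$
This holds when $\|\nabla g\|\le M$ and $\nabla^2g\succeq-HI$ on the convex hull of $Z$.

We evaluate coefficients at element centroids. If element averages are used instead, and $\log p$ oscillates by at most $\eta$ on each element, then (2.1) shows that $\Theta$ changes by a factor of at most $e^{2\eta}$.

**Theorem 5.1.** *Suppose that one of the following holds.*

1. *$Z=\overline\Omega$, $m=d$, and $\log p$ is $(H,M)$-regular in space for every $p\in\mathcal P$.*
2. *$\mathcal P=\{p(\zeta):\zeta\in Z\}$, and $\zeta\mapsto\log p_i(\zeta)$ is $(H,M)$-regular for every row $i$.*

*Then, for every mesh and basis,*
$$\Theta(X,\mathcal P)\le\operatorname{cap}\Big(\sqrt H\big(Z+\tfrac M{2H}\mathbb B\big)\Big).$$
*If $|Z|>0$, $H\to\infty$ and $M=o(H)$, this bound is $(1+o(1))(H/2\pi)^{m/2}|Z|$. If also $M/\sqrt H\to\infty$ and $Z=\overline\Omega$, it is asymptotically attained in both cases, for every $\rho$, by a suitable family and basis on a sufficiently fine mesh.*

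*Proof.* Choose any $p^{(i)}\in\mathcal P$ for each row. In case 1, let $\zeta_i$ be the centroid of the element of row $i$. Regularity gives vectors $\|h_i\|\le M$ with
$$p_j^{(i)}\ge p_i^{(i)}\exp\big(h_i\cdot(\zeta_j-\zeta_i)-\tfrac H2\|\zeta_j-\zeta_i\|^2\big).$$
This is (3.1) with $y_i=\sqrt H\zeta_i+h_i/\sqrt H$ and $a_j=\sqrt H\zeta_j$.

In case 2, write $p^{(i)}=p(\zeta_i)$. Regularity of row $j$ at $\zeta_j$ gives
$$p_j^{(i)}\ge p_j^{(j)}\exp\big(h_j\cdot(\zeta_i-\zeta_j)-\tfrac H2\|\zeta_i-\zeta_j\|^2\big).$$
This is (3.1) with $y_i=\sqrt H\zeta_i$ and $a_j=\sqrt H\zeta_j+h_j/\sqrt H$.

In both cases $\frac12(y_i+a_i)=\sqrt H(\zeta_i+h_i/(2H))$, so Proposition 3.2 gives the bound. Its asymptotic form follows from Lemma 3.3(2) with $t=H^{1/4}$.

For sharpness, put $\tau=M/\sqrt H$. Let $\chi(t)=t^2/2$ for $t\le\tau$ and $\chi(t)=\tau t-\tau^2/2$ for $t>\tau$. The coefficients
$$P_\zeta(x)=\exp\big(-\chi(\sqrt H\|x-\zeta\|)\big)$$
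have $(H,M)$-regular logarithms in both $x$ and $\zeta$.

Let $\mathcal Z$ be the set of points of a fine cubic lattice that lie in $\Omega$. On a much finer mesh, choose $\rho$ hat functions near each $\zeta\in\mathcal Z$, all with disjoint supports, and scale each to unit Dirichlet energy. Let column $j$ of $\Psi$ be the normalised sum over $\zeta$ of the $j$th hat functions. These columns are orthonormal, and every $G(p)$ is diagonal.

As the mesh is refined, the total leverage of the rows of one hat near $\zeta$, under the coefficient $P_\zeta$, tends to $1/\sum_{\zeta'\in\mathcal Z}P_\zeta(\zeta')$. Sum over the hats, extend the inner sum to the whole lattice, and then refine the lattice. The resulting lower bound for $\Theta$ tends to
$$H^{d/2}|\Omega|\Big/\int_{\mathbb R^d}e^{-\chi(\|x\|)}dx.$$
The integral tends to $(2\pi)^{d/2}$ as $\tau\to\infty$. ∎

**Corollary 5.2.** *Let $g$ be a random field with $C^2$ sample paths on a closed ball containing $\Omega$, and let $p=e^{\sigma g}$ with $\sigma\ge1$. For every $\eta\in(0,1)$, every mesh and every basis, there is an offline distribution that satisfies (2.2) with probability at least $1-\eta$ and has $\beta^{-1}\le C\sigma^{d/2}$. Here $C$ depends only on $\Omega$, $\eta$ and the law of $g$.*

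*Proof.* Choose $t\ge1$ so that, with probability at least $1-\eta$, the gradient and Hessian of $g$ have norm at most $t$ on the ball. Apply case 1 of Theorem 5.1 with $H=M=\sigma t$, and then Lemma 3.3(2). ∎

This covers the Whittle–Matérn fields of smoothness $15/2$ tested in [1], without truncating their expansion. For those fields the contrast bound is exponential in $\sigma$.

## 6. Conclusions

For log-linear coefficients with a fixed number $m$ of parameters, the best offline distribution loses a worst-case factor asymptotic to $(\frac14\log K)^{m/2}/\Gamma(1+m/2)$, whatever the reduced dimension. Replacing the Laplacian distribution by it can reduce the sample size exponentially. No sketch with parameter-independent weights can improve the worst-case order $\rho(\log K)^{m/2}$.

These results concern the sketching error only, and leave the projection error unchanged. The lower bounds do not cover estimators that add parameter-dependent corrections, such as control variates. For the Laplacian eigenbasis our extremal modes are rough, while our extremal smooth fields use a specially constructed basis. The sharp dependence on $\rho$ when both the field and the basis are smooth is not determined here.

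## References

1. R. Lung, Y. Wu, D. Kamilis and N. Polydorides, *A sketched finite element method for elliptic models*, arXiv:1907.09852.
2. N. Polydorides, Y. Wu, H. Noori, H. Vandierendonck and R. Woods, *Low-variance randomised numerical linear algebra for finite element simulation*, arXiv:2606.08817.
3. P. Drineas and M. W. Mahoney, *Effective resistances, statistical leverage, and applications to linear equation solving*, arXiv:1005.3097.
4. H. Avron and S. Toledo, *Effective stiffness: generalizing effective resistance sampling to finite element matrices*, arXiv:1110.4437.
5. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS 2015.
6. M. Langberg and L. J. Schulman, *Universal ε-approximators for integrals*, SODA 2010.
7. Yu. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm. 23 (1987).
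8. J. Rissanen, *Fisher information and stochastic complexity*, IEEE Trans. Inform. Theory 42 (1996).
9. N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. 18 (2009).
10. K. Choromanski et al., *Rethinking attention with Performers*, ICLR 2021.
11. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962).
12. Y.-H. Kim, R. J. McCann and M. Warren, *Pseudo-Riemannian geometry calibrates optimal transportation*, Math. Res. Lett. 17 (2010).
13. T. Leinster and E. Roff, *The maximum entropy of a metric space*, Q. J. Math. 72 (2021).
14. S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, AMS, 2015.
15. L. A. Caffarelli, *The regularity of mappings with a convex potential*, J. Amer. Math. Soc. 5 (1992).
16. C. Villani, *Topics in Optimal Transportation*, AMS, 2003, Chapters 2 and 4.
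17. M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Trans. Algorithms 12 (2016).
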